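# An asymptotically sharp convergence threshold for the multi-block alternating direction method of multipliers in weakly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the direct multi-block alternating direction method of multipliers (ADMM), with unit dual step, for minimizing $\sum_{i=1}^m f_i(x_i)+g(\sum_i M_ix_i)$. The functions $f_i$ are strongly convex, and $g$ is weakly convex with modulus $\omega$ and is updated last. We assume that a critical point exists, but no smoothness or rank condition. After scaling, each $f_i$ has modulus $1$ and $\|[M_1,\dots,M_m]\|\le1$; the two-block method is then known to converge for every $\omega<1$ with a suitable penalty $\rho$. We prove that, as $m\to\infty$, the cyclic method converges on all such problems when $\rho$ lies between $2\omega$ and $(2\pi^2/\ln^2m)^{1/3}$, both ends being exact up to a factor $1+o(1)$. The largest tolerable weak convexity modulus is therefore $(1+o(1))(\pi/(2\ln m))^{2/3}$. Beyond it, there is a strongly convex quadratic problem on which every fixed order and every $\rho>\omega$ diverge. The result is new even for convex $g$, where the classical worst-case bounds on $\rho$ are of order $1/m$. If the blocks $x_i$ are randomly reordered at each iteration, we prove almost sure convergence for $3\omega\le\rho\le1/6$, whatever the value of $m$. Sublinear rates, and linear rates under additional smoothness, are also obtained.

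**Keywords:** Multi-block ADMM; Weakly convex function; Sharp threshold; Triangular truncation; Random permutation

## 1 Introduction

### 1.1 Motivation and problem

Weakly convex penalties reduce the bias of sparse regularization, and they leave the objective convex when the other terms are sufficiently strongly convex. Zhang and Shen [1] analyzed ADMM for $f(x)+g(Mx)$, with $f$ strongly convex with modulus $\sigma$ and $g$ weakly convex with modulus $\omega$. They proved convergence for large penalties under the dominance condition $\sigma>\omega\|M\|^2$. They also showed by an example that a penalty below $2\omega$ can fail, and they left the extension to several blocks open.

That extension is the subject of this paper. We consider

$$\min_x\ F(x)=\sum_{i=1}^m f_i(x_i)+g(Mx),\qquad Mx=\sum_{i=1}^mM_ix_i, \tag{1}$$

where $f_i$ is proper, closed and strongly convex with modulus $\sigma_i>0$, and $g$ is proper, closed and weakly convex with modulus $\omega\ge0$. Write $f(x)=\sum_if_i(x_i)$ and

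$$L_\rho(x,y,p)=f(x)+g(y)+\langle p,Mx-y\rangle+\frac\rho2\|Mx-y\|^2 .$$

Iteration $k$ of the direct multi-block ADMM uses an order $\nu_k$, that is, a permutation of $\{1,\dots,m\}$:

$$\begin{cases}
\text{for } i=\nu_k(1),\dots,\nu_k(m):\ \ x_i^{k+1}\text{ minimizes }L_\rho(\cdot,y^k,p^k)\text{ in }x_i,\\
\qquad\text{the other blocks having their most recent values},\\
y^{k+1}=\arg\min_yL_\rho(x^{k+1},y,p^k),\\
p^{k+1}=p^k+\rho(Mx^{k+1}-y^{k+1}).
\end{cases}\tag{2}$$

The method is *cyclic* if $\nu_k$ is the same for all $k$. It is *randomly permuted* if the $\nu_k$ are independent and uniformly distributed.

A separable $g$ gives any number of weakly convex blocks. If $g$ is the indicator function of a point $b$, then (2) is the classical $m$-block ADMM for the constraint $\sum_iM_ix_i=b$.

The natural scale of the problem is

$$\lambda=\Big\|\sum_{i=1}^m\sigma_i^{-1}M_iM_i^T\Big\|,$$

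and the dominance condition becomes $\lambda\omega<1$. Two requirements now compete. Weak convexity calls for a large penalty, whereas the Gauss–Seidel sweep over many blocks can be unstable unless the penalty is small. Our task is to determine when both can be met.

### 1.2 Related work

For two blocks, strongly plus weakly convex problems have been treated by Douglas–Rachford splitting [2, 3], by ADMM [1], and by an adaptive ADMM [4]. Results without dominance use a large penalty together with a smooth last block [5] or, for two blocks, a subtransversality condition [6].

With three or more blocks, the direct ADMM can diverge on convex problems [7], even if the last constraint matrix is the identity [8]. Put $\lambda_0=\max_i\|M_i\|^2/\sigma_i$, so that $\lambda_0\le\lambda\le m\lambda_0$. When all blocks are strongly convex, Han and Yuan [9] proved convergence for $\rho<2/(3(m-1)\lambda_0)$. The papers [10, 11] allow one or two merely convex blocks, again with bounds on $\rho$ that decay at least like $1/m$. When $\lambda$ and $\lambda_0$ are comparable, a bound of this kind is compatible with $\rho>2\omega$ only if $\lambda\omega=O(1/m)$.

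One can avoid the difficulty by changing the algorithm. Examples are the removal of the quadratic term from the $x$-step [12], a small dual step [13], and the splitting schemes of [14, 15]. We keep the algorithm unchanged. For randomly permuted ADMM, convergence of the expected iterates is known for linear systems and convex quadratic programs [16, 17]. Table 1 compares the results closest to ours.

**Table 1** Convergence conditions for the direct ADMM

| | $m$ | $g$ | Penalty |
|---|---|---|---|
| Zhang and Shen [1] | $1$ | weakly convex, $\lambda\omega<1$ | sufficiently large |
| Han and Yuan [9] | any | indicator of a point | $\lambda_0\rho<2/(3(m-1))$ |
| Here, any orders | $m\ge m_0(\varepsilon)$ | weakly convex | $(2+\varepsilon)\omega\le\rho$, $\ \lambda\rho\le(1-\varepsilon)(2\pi^2/\ln^2m)^{1/3}$ |
| Here, random orders | any | weakly convex | $3\omega\le\rho$, $\ \lambda\rho\le1/6$ |

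Our proofs use three earlier ideas.

- A primal gap and a dual gap were combined in a Lyapunov function by Hong and Luo [13], who work with a small dual step and an error bound.
- The estimate (12) below is inequality (20) of [1].
- The logarithmic growth of triangular truncation is classical; see Mathias [18]. It was applied to Gauss–Seidel methods by Oswald [19] and to cyclic coordinate descent by Sun and Hong [20]. Its behavior under reordering was studied by Oswald and Zhou [21].

### 1.3 Contributions

Scale the problem so that $\lambda\le1$ (see Sect. 2), assume that it has a critical point, and put

$$\rho_m=\Big(\frac{2\pi^2}{\ln^2m}\Big)^{1/3}.$$

Our results are as follows.

- We give an explicit condition, valid for every $m$, under which the whole sequence generated by (2) converges. For large $m$ it covers $(2+\varepsilon)\omega\le\rho\le(1-\varepsilon)\rho_m$, and the order may change arbitrarily between iterations.
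- We prove that both ends of this range are asymptotically exact for the cyclic method. Hence no fixed margin of dominance guarantees convergence for all $m$. The critical modulus is $(1+o(1))\rho_m/2$.
- We prove that random permutation removes the dependence on $m$. The iterates converge almost surely if $3\omega\le\rho\le1/6$.
- Under the same conditions, the squared primal error is $o(1/k)$ for deterministic orders and $O(1/k)$ in expectation for random ones. The rate is linear if $g$ has a Lipschitz gradient, or if $f$ has one and $M$ has full row rank.

Section 2 contains notation and two estimates for triangular matrices. Convergence is proved in Sect. 3, and the rates in Sect. 4. Section 5 gives the divergent example and the exact threshold, and Sect. 6 concludes.

## 2 Preliminaries

All spaces are finite-dimensional and Euclidean.

**Definition 2.1** A function $f$ is strongly convex with modulus $\sigma$ if $f-\frac\sigma2\|\cdot\|^2$ is convex. A function $g$ is weakly convex with modulus $\omega$ if $g+\frac\omega2\|\cdot\|^2$ is convex. In the latter case we put $\partial g(y)=\partial(g+\frac\omega2\|\cdot\|^2)(y)-\omega y$.

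**Definition 2.2** A triple $(x^*,y^*,p^*)$ is a critical point if $-M^Tp^*\in\partial f(x^*)$, $p^*\in\partial g(y^*)$ and $Mx^*=y^*$.

Replace $x_i,y,p,M_i,\rho,\omega$ by

$$\sqrt{\sigma_i}\,x_i,\quad y/\sqrt\lambda,\quad \sqrt\lambda\,p,\quad M_i/\sqrt{\lambda\sigma_i},\quad \lambda\rho,\quad\lambda\omega .$$

This leaves (2) unchanged, and any positive upper bound for $\lambda$ may be used in its place. **From now on we assume that $\sigma_i=1$ and $\|M\|\le1$.** We always take $\rho>\omega$, so that (2) is well defined.

The graphs of $\partial f$ and $\partial g$ are closed. For $p\in\partial g(y)$ and $p'\in\partial g(y')$,

$$g(y')\ge g(y)+\langle p,y'-y\rangle-\frac\omega2\|y'-y\|^2,\qquad \langle p'-p,y'-y\rangle\ge-\omega\|y'-y\|^2. \tag{3}$$

The conjugate $f^*$ has a $1$-Lipschitz gradient, and $\nabla f^*=(\partial f)^{-1}$ [22, Proposition 12.60]. Consequently, for $\xi\in\partial f(x)$ and any $\xi'$,

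$$\frac12\|x-\nabla f^*(\xi')\|^2\le f(x)+f^*(\xi')-\langle\xi',x\rangle\le\frac12\|\xi-\xi'\|^2. \tag{4}$$

At a critical point, strong convexity and (3) give $F(x)\ge F(x^*)+\frac{1-\omega}2\|x-x^*\|^2$. So if $\omega<1$, all critical points share the same $x^*$, which is the unique solution of (1). We write $F^*=F(x^*)$.

For an order $\nu$, let $T_\nu$ be the block matrix whose $(i,j)$ block is $M_i^TM_j$ if $j$ comes no later than $i$, and zero otherwise. Let $Q=M^TM$, and let $D$ be the block diagonal part of $Q$. Then $T_\nu+T_\nu^T=Q+D$, so

$$\langle T_\nu d,d\rangle\ge\frac12\|Md\|^2\quad\text{for all }d. \tag{5}$$

Put $d^k=x^{k+1}-x^k$, $r^k=Mx^k-y^k$ and $T_k=T_{\nu_k}$. The optimality conditions of (2) read

$$\begin{cases}\xi^{k+1}:=-M^T(p^k+\rho r^k)-\rho T_kd^k\in\partial f(x^{k+1}),\\ p^{k+1}=p^k+\rho r^{k+1}\in\partial g(y^{k+1}).\end{cases} \tag{6}$$

The order enters only through $T_k$. The first estimate for this matrix is a block form of the bound in [18]. We include the proof because the leading constant matters.

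**Lemma 2.3** *For every order $\nu$, we have $\|T_\nu\|\le\tau_m:=\frac43+\frac{\ln m}{2\pi}$.*

*Proof* Relabel the blocks so that $\nu$ is the identity. Then $T_\nu=\frac12(Q+D+S)$, where $S_{ij}=\operatorname{sgn}(i-j)Q_{ij}$.

Let $\theta_l=(2l-1)\pi/m$ for $l=1,\dots,m$. For an integer $0<n<m$,

$$\cot(\theta/2)\sin n\theta=1+2\sum_{j=1}^{n-1}\cos j\theta+\cos n\theta,$$

and $\sum_l\cos j\theta_l=0$ for $0<j<m$. Hence

$$\operatorname{sgn}(i-j)=\frac1m\sum_{l=1}^m\cot(\theta_l/2)\sin((i-j)\theta_l),\qquad 1\le i,j\le m .$$

The matrix $Q'=Q-\frac12I$ has norm at most $\frac12$, and its off-diagonal blocks are those of $Q$. The matrix with blocks $\sin((i-j)\theta)Q'_{ij}$ equals $(VQ'V^*-V^*Q'V)/(2\mathrm i)$, where $V$ is the unitary matrix with $j$th diagonal block $e^{\mathrm ij\theta}I$. Its norm is therefore at most $\frac12$. Using the symmetry $l\leftrightarrow m+1-l$ and $\cot t\le1/t$ on $(0,\pi/2]$, we get

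$$\|S\|\le\frac1{2m}\sum_{l=1}^m|\cot(\theta_l/2)|\le\frac2\pi\sum_{l\le(m+1)/2}\frac1{2l-1}\le\frac{2+\ln m}\pi .$$

Since $\|Q\|,\|D\|\le1$ and $1+1/\pi<4/3$, the claim follows. □

For random orders the logarithm disappears, even though the increment $d^k$ depends on the order.

**Lemma 2.4** *Let $\nu$ be uniformly distributed. Let $d=(d_1,\dots,d_m)$ be a random vector such that, for each $t$, $d_{\nu(t)}$ is a function of $\nu(1),\dots,\nu(t)$. Then $\mathbb E\|T_\nu d\|^2\le36\,\mathbb E\|d\|^2$.*

*Proof* Suppose that a vector $u$ is determined by $\nu(1),\dots,\nu(t_0)$, and let $t>t_0$. Given these values, $\nu(t)$ is uniform on the $m-t_0$ remaining blocks. Since $\sum_i\|M_i^Tu\|^2\le\|u\|^2$,

$$\mathbb E\|M_{\nu(t)}^Tu\|^2\le\frac{\mathbb E\|u\|^2}{m-t_0}. \tag{7}$$

Divide the positions $1,\dots,m$ into the intervals

$$I_j=\{t:2^j\le m-t+1<2^{j+1}\},\qquad j\ge0.$$

Then $|I_j|\le2^j$, and $I_l$ precedes $I_j$ when $l>j$. Put

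$$w_t=M_{\nu(t)}d_{\nu(t)},\qquad X_j^2=\mathbb E\sum_{t\in I_j}\|d_{\nu(t)}\|^2,\qquad Y_j^2=\mathbb E\sum_{t\in I_j}\|(T_\nu d)_{\nu(t)}\|^2 .$$

Because $\|M\|\le1$, we have $\mathbb E\|\sum_{t\in J}w_t\|^2\le X_j^2$ for every $J\subset I_j$. For $t\in I_j$, write

$$(T_\nu d)_{\nu(t)}=M_{\nu(t)}^T\Big(w_t+u_t+\sum_{l>j}S_l\Big),\qquad u_t=\sum_{t'\in I_j,\ t'<t}w_{t'},\qquad S_l=\sum_{t'\in I_l}w_{t'} .$$

We bound the expected squared norm of each contribution, summed over $t\in I_j$.

- The terms $w_t$ contribute at most $X_j^2$, since $\|M_i\|\le1$.
- The terms $u_t$ contribute at most $X_j^2$, by (7) with $m-t_0=m-t+1\ge2^j$.
- The term $S_l$ contributes at most $2^{j-l+1}X_l^2$, by (7) with $m-t_0=2^l-1\ge2^{l-1}$.

Minkowski's inequality gives $Y_j\le2X_j+\sum_{l>j}2^{(j-l+1)/2}X_l$. This is a convolution whose kernel has sum $2+(1-2^{-1/2})^{-1}<6$. Hence $\sum_jY_j^2\le36\sum_jX_j^2$. □

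## 3 Convergence analysis

We treat together arbitrary deterministic sequences of orders and the randomly permuted method. Let $\mathbb E_k$ denote expectation conditional on the first $k$ iterations. For deterministic orders, all expectations can be dropped.

**Assumption 3.1**

(i) Problem (1) has a critical point.

(ii) There is a number $\tau>0$ such that $\mathbb E_k\|T_kd^k\|^2\le\tau^2\,\mathbb E_k\|d^k\|^2$ for all $k$.

(iii) The penalty satisfies $\rho>2\omega$ and

$$\rho\big[2(\rho\tau+c)^2+2c+3\big]<1,\qquad\text{where } c=\frac{\max\{3\omega-\rho,0\}}{2(\rho-2\omega)} . \tag{8}$$

*Remark 1* By Lemma 2.3, condition (ii) always holds with $\tau=\tau_m$. By Lemma 2.4, it holds with $\tau=6$ for the randomly permuted method. If $\rho\ge3\omega$, then $c=0$ and (8) reduces to

$$2\tau^2\rho^3+3\rho<1 .$$

In every case, (iii) implies $\rho<1/3$ and $\omega<1/6$.

Put $\phi(p)=f^*(-M^Tp)$ and $\hat x^k=\nabla f^*(-M^Tp^k)$. Then $\nabla\phi$ is $1$-Lipschitz and $\nabla\phi(p^k)=-M\hat x^k$. For $k\ge1$ define

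$$A^k=f(x^k)+\langle p^k,Mx^k\rangle+\phi(p^k),\qquad B^k=\phi(p^k)+\langle p^k,y^k\rangle-g(y^k)+F^*,$$

$$\Gamma^k=\|d^k\|^2+\|r^k\|^2+\|r^{k+1}\|^2 .$$

The quantity $A^k$ measures how far $x^k$ is from minimizing the Lagrangian. For convex $g$, the quantity $B^k$ is the dual gap. For weakly convex $g$ it can be negative, and we compensate for this with a multiple of $\|r^k\|^2$.

**Lemma 3.1** *Under Assumption 3.1 there are $\beta>\omega$ and $\gamma>0$ such that, for all $k\ge1$, the quantity $W^k=A^k+B^k+\beta\|r^k\|^2$ satisfies*

$$\mathbb E_kW^{k+1}\le W^k-\gamma\,\mathbb E_k\Gamma^k \tag{9}$$

*and*

$$W^k\ge\frac12\|x^k-\hat x^k\|^2+\frac12\|\hat x^k-x^*\|^2-\omega\|x^k-x^*\|^2+(\beta-\omega)\|r^k\|^2 . \tag{10}$$

*In particular, $W^k\ge\frac1{12}\|x^k-x^*\|^2+(\beta-\omega)\|r^k\|^2$.*

*Proof* Write $d=d^k$, $T=T_k$, $\Delta y=y^{k+1}-y^k$ and

$$N=\|r^k+Md\|^2-\|r^k\|^2=2\langle r^k,Md\rangle+\|Md\|^2 .$$

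*The sweep.* Strong convexity of $f$, together with (6) and (5), gives

$$f(x^{k+1})-f(x^k)+\langle p^k,Md\rangle\le-\rho\langle r^k,Md\rangle-\rho\langle Td,d\rangle-\frac12\|d\|^2\le-\frac\rho2N-\frac12\|d\|^2 .$$

*The multiplier.* Since $p^{k+1}-p^k=\rho r^{k+1}$ and $\nabla\phi$ is $1$-Lipschitz,

$$2\phi(p^{k+1})-2\phi(p^k)\le-2\rho\langle r^{k+1},M\hat x^k\rangle+\rho^2\|r^{k+1}\|^2 .$$

Since $p^k\in\partial g(y^k)$, the first inequality in (3) gives

$$\big[\langle p^{k+1},y^{k+1}\rangle-g(y^{k+1})\big]-\big[\langle p^k,y^k\rangle-g(y^k)\big]\le\rho\langle r^{k+1},y^{k+1}\rangle+\frac\omega2\|\Delta y\|^2 .$$

Let $V^k=A^k+B^k$. The difference $V^{k+1}-V^k$ is the sum of the three left-hand sides above and of $\rho\langle r^{k+1},Mx^{k+1}\rangle$. Substituting $y^{k+1}=Mx^{k+1}-r^{k+1}$, we obtain

$$\begin{aligned}V^{k+1}-V^k\le{}&-\frac\rho2N-\frac12\|d\|^2-\rho(1-\rho)\|r^{k+1}\|^2\\&+2\rho\langle r^{k+1},M(x^{k+1}-\hat x^k)\rangle+\frac\omega2\|\Delta y\|^2 .\end{aligned} \tag{11}$$

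By (4) and (6), $\|x^{k+1}-\hat x^k\|\le\rho\|r^k\|+\rho\|Td\|$.

*The weakly convex term.* We have $r^k+Md=r^{k+1}+\Delta y$. The second inequality in (3) therefore gives

$$N+\|r^k\|^2=\|r^{k+1}+\Delta y\|^2\ge\|r^{k+1}\|^2+\Big(1-\frac{2\omega}\rho\Big)\|\Delta y\|^2 . \tag{12}$$

Put $b=\rho(\frac12+c)$. The definition of $c$ ensures that $b(1-2\omega/\rho)\ge\omega/2$. Hence

$$\frac\omega2\|\Delta y\|^2\le b\big(N+\|r^k\|^2-\|r^{k+1}\|^2\big).$$

Insert these bounds in (11), and use

$$N\le2\|r^k\|\|d\|+\|d\|^2,\qquad 2\|r^k\|\|r^{k+1}\|\le\|r^k\|^2+\|r^{k+1}\|^2 .$$

With $\tilde V^k=V^k+b\|r^k\|^2$, this yields

$$\begin{aligned}\tilde V^{k+1}-\tilde V^k\le{}&-\Big(\frac12-c\rho\Big)\|d\|^2-\rho(1-2\rho)\|r^{k+1}\|^2+\rho^2\|r^k\|^2\\&+2\rho^2\|r^{k+1}\|\|Td\|+2c\rho\|r^k\|\|d\| .\end{aligned} \tag{13}$$

*Choice of constants.* Let $h=\rho\tau+c$. By (8) we can choose $\theta>0$ with

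$$2\rho(h^2+c)<h\theta<1-3\rho .$$

The last line of (13) is at most

$$\rho^2\tau\Big(\theta\|r^{k+1}\|^2+\frac{\|Td\|^2}{\theta\tau^2}\Big)+c\rho\Big(\theta\|r^k\|^2+\frac{\|d\|^2}\theta\Big).$$

Take conditional expectations, apply Assumption 3.1(ii), and put $a=\rho(\rho+c\theta)$. We find

$$\mathbb E_k\big[\tilde V^{k+1}+a\|r^{k+1}\|^2\big]\le\tilde V^k+a\|r^k\|^2-\gamma_1\mathbb E_k\|d\|^2-\gamma_2\mathbb E_k\|r^{k+1}\|^2,$$

where

$$\gamma_1=\frac12-c\rho-\frac{\rho h}\theta,\qquad\gamma_2=\rho(1-3\rho-h\theta).$$

Clearly $\gamma_2>0$. Since $h\theta<1$, we also have $2h\theta\gamma_1\ge h\theta-2c\rho-2\rho h^2>0$. Thus (9) holds with $\gamma=\frac12\min\{\gamma_1,\gamma_2\}$ and $\beta=b+a+\gamma$. Note that $\beta>\rho/2>\omega$.

*The lower bound.* By (4), $A^k\ge\frac12\|x^k-\hat x^k\|^2$. Again by (4), and then by (3),

$$\phi(p^k)\ge-f(x^*)-\langle p^k,y^*\rangle+\frac12\|\hat x^k-x^*\|^2,$$

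$$\langle p^k,y^k\rangle-g(y^k)\ge\langle p^k,y^*\rangle-g(y^*)-\frac\omega2\|y^k-y^*\|^2 .$$

Add these inequalities and use $\|y^k-y^*\|^2\le2\|x^k-x^*\|^2+2\|r^k\|^2$ to obtain (10). The first two terms in (10) sum to at least $\frac14\|x^k-x^*\|^2$, and $\omega<1/6$. This gives the last assertion. □

Below, $C$ denotes constants that do not depend on $k$ or on the realization of the orders. We shall use the vector

$$\eta^k:=\xi^{k+1}+M^Tp^{k+1}=\rho M^T(r^{k+1}-r^k)-\rho T_kd^k,\qquad \|\eta^k\|^2\le C\,\Gamma^k, \tag{14}$$

where the bound follows from Lemma 2.3.

**Theorem 3.2** *Under Assumption 3.1, for every initial point, the sequence $(x^k,y^k,p^k)$ generated by (2) converges to a critical point, and $x^k$ converges to the solution of (1). For the randomly permuted method this holds almost surely.*

*Proof* By Lemma 3.1, $\mathbb E\sum_{k\ge1}\Gamma^k\le\mathbb EW^1/\gamma<\infty$. Fix a realization for which $\sum_k\Gamma^k<\infty$.

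Let $(x^*,y^*,p^*)$ be any critical point. Write $x_e=x^{k+1}-x^*$, and define $y_e$ and $p_e$ in the same way. Strong monotonicity of $\partial f$ and (3) give

$$\langle\eta^k-M^Tp_e,x_e\rangle\ge\|x_e\|^2,\qquad\langle p_e,y_e\rangle\ge-\omega\|y_e\|^2 .$$

Since $r^{k+1}=Mx_e-y_e$ and $\omega<1/6$, it follows that

$$\langle p_e,r^{k+1}\rangle\le\|\eta^k\|\|x_e\|-(1-2\omega)\|x_e\|^2+2\omega\|r^{k+1}\|^2\le-\frac12\|x_e\|^2+C\,\Gamma^k .$$

The multiplier update gives $\|p_e\|^2\le\|p^k-p^*\|^2+2\rho\langle p_e,r^{k+1}\rangle$. Hence

$$\|p^{k+1}-p^*\|^2+\rho\|x^{k+1}-x^*\|^2\le\|p^k-p^*\|^2+C\,\Gamma^k . \tag{15}$$

Therefore $\|p^k-p^*\|$ converges and $x^k\to x^*$. Since $r^k\to0$, also $y^k\to y^*$.

Let $\bar p$ be a cluster point of the bounded sequence $p^k$. By (6), (14) and the closedness of the graphs, $(x^*,y^*,\bar p)$ is a critical point. So $\|p^k-\bar p\|$ converges, and its limit is zero because it tends to zero along a subsequence. □

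**Corollary 3.3** *Suppose that (1) has a critical point and that $\rho>0$. Assumption 3.1, and hence the conclusion of Theorem 3.2, holds in each of the following cases.*

(i) *The orders are arbitrary, $\rho\ge3\omega$, and $2\tau_m^2\rho^3+3\rho<1$.*

(ii) *The orders are arbitrary, $\varepsilon\in(0,1)$, $m\ge m_0(\varepsilon)$, and $(2+\varepsilon)\omega\le\rho\le(1-\varepsilon)\rho_m$.*

(iii) *The method is randomly permuted, and $3\omega\le\rho\le1/6$.*

*Proof* Cases (i) and (iii) follow from Remark 1, since $72/6^3+3/6<1$.

In case (ii), $c\le1/(2\varepsilon)$. As $m\to\infty$ we have $\rho_m\to0$, $\rho_m\tau_m\to\infty$ and $2\rho_m^3\tau_m^2\to1$. The left-hand side of (8) is therefore at most $(1-\varepsilon)^3+o(1)$, uniformly in $\rho$ and $\omega$. □

*Remark 2* Case (i) covers $3\omega\le\rho\le0.22$ for all $m\le10^6$. The theorem also recovers the order of the bound in [9] when the blocks are strongly aligned. Indeed, if we scale by $m\lambda_0$ instead of $\lambda$, then $\|M_i\|^2\le1/m$, and we may take $\tau=1$. In the original units, this gives convergence for $3\omega\le\rho\le0.3/(m\lambda_0)$.

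## 4 Sublinear and linear convergence rate analysis

Both rates follow from an upper bound for the Lyapunov function.

**Lemma 4.1** *Under Assumption 3.1, for every critical point and all $k\ge1$,*

$$W^{k+1}\le C\big(\Gamma^k+\|p^{k+1}-p^*\|\sqrt{\Gamma^k}\big). \tag{16}$$

*Proof* By (4) and (14), $A^{k+1}\le\frac12\|\eta^k\|^2$ and $\|x^{k+1}-\hat x^{k+1}\|\le\|\eta^k\|$. Hence the vector $u=y^{k+1}-M\hat x^{k+1}$ satisfies $\|u\|^2\le C\,\Gamma^k$.

By the definition of $\hat x^{k+1}$,

$$B^{k+1}=\langle p^{k+1},u\rangle-f(\hat x^{k+1})-g(y^{k+1})+F^* .$$

Apply the subgradient inequalities for $f$ and $g$ at the critical point:

$$\begin{aligned}B^{k+1}&\le\langle p^{k+1}-p^*,u\rangle-\frac12\|\hat x^{k+1}-x^*\|^2+\frac\omega2\|y^{k+1}-y^*\|^2\\&\le\langle p^{k+1}-p^*,u\rangle+\omega\|u\|^2 .\end{aligned}$$

The last step uses $\|y^{k+1}-y^*\|^2\le2\|u\|^2+2\|\hat x^{k+1}-x^*\|^2$ and $\omega<1/2$. Adding the bounds for $A^{k+1}$, $B^{k+1}$ and $\beta\|r^{k+1}\|^2$ proves (16). □

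### 4.1 Sublinear convergence rate analysis

**Theorem 4.2** *Under Assumption 3.1,*

$$\mathbb E\big[\|x^k-x^*\|^2+\|Mx^k-y^k\|^2\big]=O(1/k).$$

*For deterministic orders, the left-hand side is $o(1/k)$.*

*Proof* Put $w_k=\mathbb EW^k$ and $\delta_k=w_k-w_{k+1}$. By (9), $\delta_k\ge\gamma\,\mathbb E\Gamma^k$, and $\delta_k\to0$. By (16) and the Cauchy–Schwarz inequality,

$$w_{k+1}\le\epsilon_k\sqrt{\delta_k},\qquad\epsilon_k=C\Big(\sqrt{\delta_k}+\big(\mathbb E\|p^{k+1}-p^*\|^2\big)^{1/2}\Big).$$

Summing (15) shows that $\epsilon_k$ is bounded, so $w_k\to0$. For deterministic orders we choose $p^*=\lim p^k$, and then $\epsilon_k\to0$.

We may assume that all $w_k$ are positive. Distinguishing the cases $w_{k+1}\le w_k/2$ and $w_{k+1}>w_k/2$, we get

$$\frac1{w_{k+1}}-\frac1{w_k}=\frac{\delta_k}{w_kw_{k+1}}\ge\min\Big\{\frac1{w_k},\frac1{2\epsilon_k^2}\Big\}.$$

The right-hand side is bounded away from zero, and it tends to infinity for deterministic orders. Thus $w_k=O(1/k)$ in general, and $w_k=o(1/k)$ for deterministic orders. Lemma 3.1 completes the proof. □

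### 4.2 Linear convergence rate

**Theorem 4.3** *Let Assumption 3.1 hold. Suppose that $g$ has a Lipschitz gradient, or that $f$ has a Lipschitz gradient and $M$ has full row rank. Then there is $q\in(0,1)$ such that*

$$\mathbb E\big[\|x^k-x^*\|^2+\|y^k-y^*\|^2+\|p^k-p^*\|^2\big]=O(q^k).$$

*Proof* By Lemma 3.1, the quantities $\|x^k-x^*\|^2$, $\|y^k-y^*\|^2$ and $\|\hat x^k-x^*\|^2$ are at most $CW^k$. In the first case, $p^k-p^*=\nabla g(y^k)-\nabla g(y^*)$. In the second, $M^T(p^k-p^*)=\nabla f(x^*)-\nabla f(\hat x^k)$ and $M^T$ is injective. Either way, $\|p^k-p^*\|^2\le CW^k$.

Inserting this in (16) gives $W^{k+1}\le C\,\Gamma^k$. By (9), $w_{k+1}\le C(w_k-w_{k+1})$, so $w_k$ decreases geometrically. □

## 5 A divergent example and the exact threshold

We now show that the range in Corollary 3.3(ii) is asymptotically the largest possible. The upper end is attained by the problem of projecting onto the signals whose lower half of Fourier coefficients vanishes.

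**Example 5.1** Identify $\mathbb C$ with $\mathbb R^2$, and number the blocks $j=0,\dots,m-1$. Let $n=\lfloor m/2\rfloor$ and $e_l=e^{2\pi\mathrm il/m}$. For $x_j\in\mathbb C$, put

$$f_j(x_j)=\frac12|x_j|^2,\qquad (Mx)_l=\frac1{\sqrt m}\sum_{j=0}^{m-1}e_l^{\,j}x_j,\quad l=0,\dots,n-1 .$$

Let $g$ be the indicator function of $\{0\}\subset\mathbb C^n$. The rows of $M$ are orthonormal, so $\|M\|=1$. The origin is a critical point.

**Lemma 5.2** *Let $\varepsilon\in(0,1)$. For all sufficiently large $m$ and every $\rho\ge(1+\varepsilon)\rho_m$, the cyclic method in the natural order, applied to Example 5.1, has an orbit $x^k=z^kx$ with $x\ne0$ and $|z|>1$.*

*Proof* The proof has three steps.

*Step 1: reduction to a scalar equation.* Let $Q=M^*M$, and let $U$ be its strictly upper triangular part. With $y^k=0$, conditions (6) become

$$x^{k+1}+M^*p^{k+1}=\rho U(x^{k+1}-x^k),\qquad p^{k+1}=p^k+\rho Mx^{k+1}.$$

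For $|\zeta|\ge2$, put $z=\zeta/(\zeta-1)$. Then $1-1/z=1/\zeta$, and $|z|>1$ exactly when $\operatorname{Re}\zeta>1/2$. The sequences $x^k=z^kx$ and $p^k=\rho\zeta z^kMx$ form an orbit provided that

$$\frac\zeta\rho\,x+\zeta^2Qx-Ux=0 . \tag{17}$$

Let $s=\log(1-\zeta^{-2})$, with the principal branch, and take $x_j=\chi^j$, where $\chi=e^{-s/m}$. Put $q_l=\chi e_l$ and $t=q_l^m=\zeta^2/(\zeta^2-1)$. Then $t\ne1$ and $\zeta^2(1-t)+t=0$. Since $Q_{jj'}=\frac1m\sum_le_l^{\,j'-j}$, summing geometric series gives

$$(\zeta^2Qx-Ux)_j=\frac1m\sum_{l=0}^{n-1}e_l^{-j}\,\frac{\zeta^2(1-t)-(q_l^{\,j+1}-t)}{1-q_l}=-\frac{\chi^j}m\sum_{l=0}^{n-1}\frac{q_l}{1-q_l}.$$

Thus (17) holds whenever

$$\frac\zeta\rho=\frac1m\sum_{l=0}^{n-1}\frac1{e^{(s-2\pi\mathrm il)/m}-1}. \tag{18}$$

*Step 2: expansion of the sum.* For $|\zeta|\ge2$ we have $|s|<1/3$, so every exponent in (18) has modulus less than $4$. We use the following estimates, in which all implied constants are absolute:

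$$\frac1{e^w-1}=\frac1w+O(1)\quad(|w|\le4),\qquad\frac1s=-\zeta^2+O(1),$$

$$\frac1{s-2\pi\mathrm il}=\frac{\mathrm i}{2\pi l}+O(l^{-2})\quad(l\ge1).$$

Put $\kappa=(\ln m)/(2\pi)$. The right-hand side of (18) then equals $-\zeta^2+\mathrm i\kappa+E(\zeta)$, where $E$ is holomorphic for $|\zeta|>2$ and $|E|\le C_0$ for an absolute constant $C_0$. So (18) reads

$$P(\zeta):=\zeta^2+\frac\zeta\rho-\mathrm i\kappa=E(\zeta). \tag{19}$$

*Step 3: location of a root.* The roots of $P$ are

$$\zeta_\pm=\frac12\Big(-\rho^{-1}\pm\sqrt{\rho^{-2}+4\mathrm i\kappa}\Big),$$

with the principal square root. We have $|\zeta_+-\zeta_-|\ge2\sqrt\kappa$, and $\alpha:=\operatorname{Re}\zeta_+$ is positive. Separating the real and imaginary parts of $P(\zeta_+)=0$ and eliminating $\operatorname{Im}\zeta_+$, we get

$$\kappa^2=\alpha\Big(\alpha+\frac1\rho\Big)\Big(2\alpha+\frac1\rho\Big)^2 .$$

Since $\rho_m=(2\kappa^2)^{-1/3}$, the hypothesis gives $1/\rho\le(2\kappa^2)^{1/3}/(1+\varepsilon)$. If $\alpha\le(1+\varepsilon)/2$, it would follow that

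$$\kappa^2\le\frac{1+\varepsilon}2\Big(\frac{(2\kappa^2)^{1/3}}{1+\varepsilon}+2\Big)^3=\frac{1+o(1)}{(1+\varepsilon)^2}\,\kappa^2,$$

which is false for large $m$. Hence $\alpha>(1+\varepsilon)/2$.

Moreover, $|\zeta_+|(|\zeta_+|+1/\rho)\ge\kappa$ and $1/\rho=O(\kappa^{2/3})$. So $|\zeta_+|\to\infty$ as $m\to\infty$, uniformly in $\rho$. For large $m$, the disc $|\zeta-\zeta_+|\le\varepsilon/2$ therefore lies in the region $\{|\zeta|>2,\ \operatorname{Re}\zeta>1/2\}$. On its boundary,

$$|P(\zeta)|\ge\frac\varepsilon2\Big(2\sqrt\kappa-\frac\varepsilon2\Big)>C_0 .$$

By Rouché's theorem, (19) has a solution in this disc. It gives the required orbit. □

**Theorem 5.3** *Let $\varepsilon\in(0,1)$, let $m$ be sufficiently large in terms of $\varepsilon$, and let $\omega\in[0,1)$. There is a problem (1) with the following properties.*

(i) *We have $f_i=\frac12\|\cdot\|^2$ and $\|M\|=1$. The function $g$ is quadratic on a subspace, infinite elsewhere, and weakly convex with modulus $\omega$. The objective is strongly convex, and the origin is a critical point.*

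(ii) *For every fixed order, and every $\rho>\omega$ such that*

$$\rho\le(2-\varepsilon)\omega\qquad\text{or}\qquad\rho\ge(1+\varepsilon)\rho_m,$$

*the sequence $x^k$ generated by the cyclic method is unbounded for almost every initial point.*

*Proof* Take the direct sum of $m!$ copies of Example 5.1, one for each relabeling of the blocks. Add one more summand, a rescaled form of Example 3.3 of [1]. It consists of a scalar $x'$, attached to the first block, with objective $\frac12x'^2-\frac\omega2y'^2$ and constraint $\mu x'=y'$, where $\mu^2=\varepsilon/7$. Property (i) is immediate, and the iteration acts separately on each summand.

If $\rho\ge(1+\varepsilon)\rho_m$, Lemma 5.2 applies to the copy whose labeling matches the given order.

If $\omega<\rho\le(2-\varepsilon)\omega$, consider the scalar summand, started with $p'=-\omega y'\ne0$. The relation $p'=-\omega y'$ is preserved, and (6) gives

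$$x'^{\,k+1}=\frac{\mu(\rho+\omega)}{1+\rho\mu^2}\,y'^{\,k},\qquad y'^{\,k+1}=-\frac1{\rho-\omega}\Big(\omega-\frac{\rho(\rho+\omega)\mu^2}{1+\rho\mu^2}\Big)y'^{\,k}.$$

Here $\rho(\rho+\omega)\mu^2\le6\omega^2\mu^2<\varepsilon\omega$ and $\rho-\omega\le(1-\varepsilon)\omega$. The factor multiplying $y'^{\,k}$ in the second equation is thus less than $-1$, and $x'^{\,k}$ is unbounded.

In both cases the iteration is linear and has an orbit with unbounded $x^k$. The initial points for which $x^k$ stays bounded therefore form a proper subspace. □

Say that a pair $(\omega,\rho)$, with $0\le\omega<1$ and $\rho>\omega$, is *safe for $m$ blocks* if the cyclic method converges, from every initial point, on every scaled problem (1) that has modulus $\omega$ and a critical point. Let $R_m$ be the supremum of the $\rho$ for which $(0,\rho)$ is safe. Let $\Omega_m$ be the supremum of the $\omega$ that occur in a safe pair.

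**Theorem 5.4** *As $m\to\infty$,*

$$R_m=(1+o(1))\Big(\frac{2\pi^2}{\ln^2m}\Big)^{1/3},\qquad\Omega_m=(1+o(1))\Big(\frac\pi{2\ln m}\Big)^{2/3}.$$

*Proof* Fix $\varepsilon\in(0,1)$ and let $m$ be large. Corollary 3.3(ii) gives the lower bounds, and Theorem 5.3 the upper bounds, in

$$(1-\varepsilon)\rho_m\le R_m\le(1+\varepsilon)\rho_m,\qquad\frac{1-\varepsilon}{2+\varepsilon}\,\rho_m\le\Omega_m\le\frac{1+\varepsilon}{2-\varepsilon}\,\rho_m .$$

For the last inequality, note that the two ranges in Theorem 5.3(ii) cover all $\rho>\omega$ once $(2-\varepsilon)\omega\ge(1+\varepsilon)\rho_m$. Let $\varepsilon\to0$, and observe that $\rho_m/2=(\pi/(2\ln m))^{2/3}$. □

*Remark 3* The formula for $R_m$ also holds for the classical $m$-block ADMM with strongly convex blocks and a linear equality constraint, because Example 5.1 is of that form.

*Remark 4* Take $\omega=1/18$ and $m$ large. On the problem of Theorem 5.3, every fixed order diverges for every $\rho>\omega$. On the same problem, the randomly permuted method with $\rho=1/6$ converges almost surely, by Corollary 3.3(iii).

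## 6 Conclusions

We have answered the multi-block question raised in [1] for the direct ADMM with unit dual step and with the weakly convex block updated last. The dominance condition that suffices for two blocks does not suffice for many. In the worst case, the cyclic method needs the strong convexity to exceed the weak convexity by the factor $(1+o(1))(2\ln m/\pi)^{2/3}$, and this factor is also sufficient. Under random permutation, a factor of $18$ suffices for every $m$.

The sharpness statements are asymptotic, and their limits are approached slowly. For moderate $m$, the usable result is the explicit condition (8), whose dependence on $m$ is very weak. We have not determined the exact threshold for a given small $m$, such as $m=2$, or the best constant for the randomly permuted method.
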